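# ADAPTIVE ESTIMATORS OF A MEAN MATRIX: MINIMAX REGRET UNDER HEAVY-TAILED ERRORS

Claude

*Autonomous unpublished manuscript*

## Abstract

A $p\times q$ matrix $M$, with $q\le p$, is to be recovered from one noisy copy. The regret of an estimator is its expected excess loss per entry over the best choice of singular values made with knowledge of $M$. Suppose that the errors are independent, have uniformly integrable squares, and share a variance that is known or $L_1$-consistently estimated. We show that an explicit estimator has vanishing regret as $p\to\infty$, uniformly over all $M$ and all $q\le p$. For classes of error laws that contain the normal law, uniform integrability is also necessary. When the variance is known and the errors have a bounded moment of order $2+\theta$, with $0<\theta<1$, the minimax regret has exact order $p^{-\theta/2}$ for every $q$, and the same estimator attains it. We also treat independent, identically distributed error rows whose coordinates are merely uncorrelated. Under uniform integrability, Beran's risk convergence theorem for total shrinkage extends to unbounded signals and $q=o(p)$. For such errors no estimator has uniformly vanishing regret when $q$ is proportional to $p$.

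## 1 INTRODUCTION

Consider the model
$$X=M+E,\tag{1}$$
in which $M$ is an unknown $p\times q$ matrix, $p\ge q$, and the entries of $E$ have mean zero and variance $\sigma^2>0$. Write $|\cdot|$ for the Frobenius norm and $|\cdot|_s$ for the spectral norm. An estimator $\hat M$ has loss and risk
$$L(\hat M)=(pq)^{-1}|\hat M-M|^2,\qquad R(\hat M)=\mathbb E L(\hat M).$$
Fix a measurable choice of the singular value decomposition $X=\sum_{j=1}^q l_ju_jv_j'$, and let $\hat\sigma\ge0$ estimate $\sigma$. Beran (2008) studied the adaptive total shrinkage estimator
$$\hat M_{TS}=\sum_j(l_j-p\hat\sigma^2/l_j)_+\,u_jv_j'.$$
His Theorem 4.2 shows that its risk approaches the smallest risk among the estimators $XA$ with $A$ constant. The error rows are independent and identically distributed (i.i.d.), and need only second moments. However, $q$ is fixed, $p^{-1}|M|^2$ is bounded, and there is no rate.

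This paper keeps the weak moment condition and removes those three limitations. The benchmark is the oracle $\tilde M_S$ that minimizes the realized loss among all matrices $\sum_jc_ju_jv_j'$. Define the *regret*
$$\Delta(\hat M)=R(\hat M)-R(\tilde M_S).\tag{2}$$
Section 3 gives an explicit smoothed Stein estimator $\hat M_{SS}$. Suppose for the moment that $\sigma=1$ is known and that the errors are independent copies of a variable $\varepsilon$. Section 4 proves that, for $0<\theta<1$, every $q\le p$ and every $M$,
$$\Delta(\hat M_{SS})\le C\,\mathbb E\big[\varepsilon^2\min(1,|\varepsilon|/\sqrt p)^\theta\big].\tag{3}$$
The constant depends only on $\theta$ and on a truncation level that retains half the variance of $\varepsilon$. The right side tends to zero for every law with finite variance.

Section 4 also gives a lower bound valid for all estimators. It shows that the rate $p^{-\theta/2}$ implied by (3) under a moment of order $2+\theta$ is minimax. It also identifies uniform square integrability as the exact condition for vanishing minimax regret, over classes that contain the normal law. For $\theta\ge1$ we determine the rate only in a restricted range of $\theta$ and $q$. Section 5 returns to Beran's error model, which allows dependence within rows.

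Several lines of earlier work are close to this one. Shabalin and Nobel (2013), Nadakuditi (2014), and Gavish and Donoho (2017) found asymptotically optimal shrinkage for signals of fixed rank. Matsuda (2022) proved an oracle inequality for the Efron–Morris estimator under Gaussian errors. For growing rank, Bun, Allez, Bouchaud and Potters (2016), Troiani et al. (2022), and Pourkamali and Macris (2024) derived the limiting optimal rule under Gaussian or rotationally invariant errors.

Beyond such errors, Yun and Dudeja (2026) confirmed predictions of He et al. (2026) by computing the limiting risk of combined entrywise and spectral denoisers. They need slightly more than two error moments. Their signal is symmetric, has uniformly random eigenvectors, and has a bounded, convergent spectrum. Cipolloni, Erdős, Henheik and Kolupaiev (2023) obtained precise approximations to individual eigenvector overlaps in the symmetric model, for bounded signals, in the bulk of the spectrum, and with all moments finite. Bound (3) needs no condition on the signal or the aspect ratio, and no moment beyond the second.

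## 2 ORACLE ESTIMATORS

Put $\xi_j=u_j'Ev_j$ and $U=[u_1,\dots,u_q]$. Three oracles will be used.

- The *spectral oracle* is $\tilde M_S=\sum_j(l_j-\xi_j)u_jv_j'$. It is the orthogonal projection of $M$ on the span of the $u_jv_j'$.
- The *column space oracle* is $\tilde M_L=UU'M$.
- Beran's *total shrinkage oracle* is $\tilde M_{TS}=X(I_q-p\sigma^2T^{-1})$, where $T=M'M+p\sigma^2I_q$. It minimizes $R(XA)$ over constant matrices $A$.

By Pythagoras' theorem, for every $c\in\mathbb R^q$ and every $q\times q$ matrix $A$,
$$L\Big(\sum_j(l_j-c_j)u_jv_j'\Big)=L(\tilde M_S)+\frac{|c-\xi|^2}{pq},\qquad L(UA)=L(\tilde M_L)+\frac{|UA-\tilde M_L|^2}{pq}.\tag{4}$$
Thus $\tilde M_S$ is at least as good, in every sample, as total shrinkage, total least squares of any order, and any other rule that alters only singular values. Matching it amounts to estimating the random vector $\xi$.

For a particular non-normal law, transforming the entries of $X$ first can do better still; see Montanari, Ruan and Yan (2018). Our lower bounds cover such estimators too.

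## 3 ADAPTIVE ESTIMATORS

### 3.1 Construction and estimated risk

For a bandwidth $\eta>0$, let $\psi(t)=t/(t^2+4\eta^2)$ and
$$h_j(\eta)=(p-q)\psi(l_j)+\sum_{k=1}^q\big[\psi(l_j-l_k)+\psi(l_j+l_k)\big].\tag{5}$$
Set $\lambda=\log(3p)$, and let $\hat\eta$ be the integer power of 2 in $[2\lambda\hat\sigma,4\lambda\hat\sigma)$. Let $\hat\xi$ be the projection of the vector $(\hat\sigma^2h_j(\hat\eta))_{j\le q}$ on the centered Euclidean ball of radius $2\hat\sigma\sqrt{pq}$. If $\hat\sigma=0$, take $\hat\xi=0$. The *smoothed Stein estimator* and its *estimated risk* are
$$\hat M_{SS}=\sum_j(l_j-\hat\xi_j)u_jv_j',\qquad \hat r=\hat\sigma^2-(pq)^{-1}|\hat\xi|^2.\tag{6}$$
The rounding and the projection serve only to handle a random $\hat\sigma$. The construction uses no information about the tails of the errors.

### 3.2 Links with earlier estimators

The first term of (5) is a regularized form of the shrinkage of Efron and Morris (1972). The sum corrects for repulsion between singular values. Its unsmoothed version occurs in Stein's unbiased risk estimate; see Candès, Sing-Long and Trzasko (2013). Formula (5) is also an empirical version of the Hilbert transform rule of Troiani et al. (2022) and of Pourkamali and Macris (2024), who likewise use Cauchy smoothing. The form of the rule is therefore known. Our contribution is its risk theory.

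Total shrinkage alone does not suffice when $q$ is large. Take $p=q$, $M=0$, standard normal errors and $\hat\sigma=1$. The spectral oracle has zero loss, whereas $R(\hat M_{TS})$ tends to the positive integral of $(y-1)_+^2/y$ under the Marchenko–Pastur law.

## 4 ASYMPTOTIC THEORY

This section bounds the regret for finite $p$ and $q$, deduces the convergence statements, and shows that they are sharp.

### 4.1 Regret, loss, and estimated risk

The results rest on one assumption.

**I** The variables $\varepsilon_{ab}=E_{ab}/\sigma$ are independent, with mean 0 and variance 1. The number $K\ge2$ satisfies $\mathbb E[\varepsilon_{ab}^21\{|\varepsilon_{ab}|>K\}]\le1/2$ for all $a,b$.

Define
$$\delta_\theta=\max_{a,b}\mathbb E\big[\varepsilon_{ab}^2\min(1,|\varepsilon_{ab}|/\sqrt p)^\theta\big].$$

**THEOREM 4.1.** *Let Assumption I hold and let $0<\theta<1$. There is a constant $C$, depending only on $K$ and $\theta$, such that for all $p\ge q\ge1$, all $M$, and every random variable $\hat\sigma\ge0$,*
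$$0\le\Delta(\hat M_{SS})\le C\big[\sigma^2\delta_\theta+\mathbb E(\hat\sigma-\sigma)^2\big].\tag{7}$$

The variable $\hat\sigma$ may depend on $X$ in any way.

Let $\mathcal F$ denote a class of laws with mean 0 and variance 1. Call it *uniformly square integrable* if $\sup_{F\in\mathcal F}\int_{|y|>c}y^2\,dF\to0$ as $c\to\infty$. Any single law forms such a class.

**THEOREM 4.2.** *Fix $\sigma$ and a uniformly square integrable class $\mathcal F$. Consider any sequence of models (1) with $p\to\infty$, arbitrary $q\le p$ and $M$, and independent $\varepsilon_{ab}$ with laws in $\mathcal F$. If $\mathbb E|\hat\sigma^2-\sigma^2|\to0$, then*
$$\mathbb E|L(\hat M_{SS})-L(\tilde M_S)|\to0,\qquad \mathbb E|\hat r-L(\hat M_{SS})|\to0.$$

As in Beran (2008), a consistent variance estimator must come from replication or other information.

### 4.2 Minimax regret

Let $\sigma=1$ be known. Define
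$$\mathcal R(p,q,\mathcal F)=\inf_{\hat M}\sup\Delta(\hat M).$$
The infimum is over all estimators. The supremum is over all $M$ and all arrays of independent errors with laws in $\mathcal F$.

**THEOREM 4.3.** *a) Suppose that $\mathcal F$ contains $N(0,1)$, and let $q=q(p)\le p$ be any sequence. Then $\mathcal R(p,q,\mathcal F)\to0$ as $p\to\infty$ if and only if $\mathcal F$ is uniformly square integrable.*

*b) Let $0<\theta<1$ and $\kappa\ge3$. Let $\mathcal F$ consist of all laws with mean 0, variance 1 and $\mathbb E|\varepsilon|^{2+\theta}\le\kappa$. Then, for all $p\ge q\ge1$,*
$$\tfrac14\,7^{-2-\theta}\,p^{-\theta/2}\le\mathcal R(p,q,\mathcal F)\le C(\theta,\kappa)\,p^{-\theta/2}.\tag{8}$$
*The lower bound also holds for $1\le\theta\le2$.*

*The upper bounds in both parts are attained by $\hat M_{SS}$ with $\hat\sigma=1$.*

### 4.3 Proofs

We establish four propositions before proving the theorems. Bounding overlaps by a trace with two resolvents is a device used by Bao, Erdős and Schnelli (2021) and Cipolloni et al. (2023). Entrywise expansion of resolvents as a substitute for Gaussian integration by parts follows Khorunzhy, Khoruzhenko and Pastur (1996). To reach heavy tails, we split the errors by magnitude and analyze each piece at a bandwidth comparable to its magnitude.

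**Notation.** Rescale so that $\sigma=1$. In Propositions 4.4 to 4.6, Assumption I holds and $\eta$ is a constant with
$$1<\lambda\le\eta\le8\sqrt p.$$
Constants $c,C$ there depend only on $K$.

For a $p\times q$ matrix $B$, write $B^\sharp=\begin{pmatrix}0&B\\B'&0\end{pmatrix}$. The index $a$ runs over the first block, $b$ over the second, and $\alpha=(a,b)$. Put $d=p-q$, $z=x+\mathrm i\eta$ and $G=(X^\sharp-zI)^{-1}$. Unlabeled integrals are over $x\in\mathbb R$. The blocks of $G$ are
$$G^{11}=\sum_j\frac{z\,u_ju_j'}{l_j^2-z^2}-\frac{I-UU'}z,\qquad G^{12}=\sum_j\frac{l_ju_jv_j'}{l_j^2-z^2},\qquad G^{22}=\sum_j\frac{z\,v_jv_j'}{l_j^2-z^2}.\tag{9}$$
The matrix $G$ is symmetric, $|G|_s\le1/\eta$, and its columns satisfy $|G_{\cdot k}|^2=\operatorname{Im}G_{kk}/\eta$.

For $r=1,2$, let $g_r=\operatorname{tr}G^{rr}$ and $\rho_r=\operatorname{Im}g_r$, and let $N_r$ be the Euclidean norm of the diagonal of $G^{rr}$. Also set
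$$\rho_0=\rho_1-\rho_2=\frac{d\eta}{|z|^2},\qquad \omega=\Big(1+\frac d{|z|^2}\Big)^{1/2},\qquad h=-\operatorname{Re}(g_1+g_2).$$

Let $P_\eta(x)=\eta/(\pi|z|^2)$ and $\langle f\rangle_j=\int f(x)P_\eta(x-l_j)$. If $F$ is bounded and analytic on $\operatorname{Im}z>\eta/2$, Poisson's formula gives
$$\langle F(z)\rangle_j=F(l_j+2\mathrm i\eta).\tag{10}$$
In particular, $\langle h\rangle_j=h_j(\eta)$, which we abbreviate to $h_j$. The function $h$ is odd. For even $f$, we have $\int f\rho_2=\pi\sum_j\langle f\rangle_j$.

Assumption I gives $\mathbb P(|\varepsilon_\alpha|\le K)\ge7/8$. Conditionally on this event, $\varepsilon_\alpha$ has mean at most $1/3$ in absolute value and variance between $1/3$ and $8/7$. Define
$$\chi_\alpha(y)=\frac{1\{|y|\le K\}}{\mathbb P(|\varepsilon_\alpha|\le K)},\qquad Y_\alpha=\chi_\alpha(\varepsilon_\alpha)-1,\qquad \tau_a=\sum_bY_{ab}G_{bb},\qquad \tau_b=\sum_aY_{ab}G_{aa}.$$
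The entries of the $p\times q$ matrix $Y$ are independent, centered, and bounded by 1.

We use two published inequalities. First, $|Y|_s\le C(\sqrt p+\lambda)$ outside an event of probability at most $2e^{-\lambda^2}$ (Vershynin, 2018, Theorem 4.4.5). Second, let $Z$ have independent coordinates with mean 0 and variance 1, bounded by a constant. Then, for any fixed matrix $B$ and vector $y$,
$$\mathbb P(|BZ-y|<|B|/2)\le2\exp(-c|B|^2/|B|_s^2),\tag{11}$$
where $c$ depends only on that constant (Rudelson and Vershynin, 2013, Corollary 2.4).

**PROPOSITION 4.4.** *There is a function $\Gamma\ge1$ of $E$, with $\mathbb E\Gamma^m\le C(m,K)$ for every $m$, such that*
$$|Y|_s\le\Gamma\lambda\sqrt p,\qquad |Y'\mathbf 1|\le\Gamma\lambda\sqrt{pq},\tag{12}$$
*and, for every $x$ and every index $k$, with $r$ the block not containing $k$,*
$$|G_{kk}|^2\le\frac{\Gamma\operatorname{Im}G_{kk}}{\eta+\rho_r},\qquad |\tau_k|\le\Gamma\lambda(1+N_r).\tag{13}$$

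*Proof.* All four inequalities always hold with $\Gamma=Cp$. It therefore suffices to prove them with $\Gamma=C$ outside an event of probability $Cp^4e^{-c\lambda^2}$. For (12), use the norm bound above and Hoeffding's inequality for the column sums.

Fix $k$, and delete row and column $k$ of $X^\sharp$. Let $G^{(k)}$ be the resolvent of this minor, padded with zeros, and let $H$ be its $r$th diagonal block. Let $y$ be the deleted row or column of $X$. It is independent of $H$. The Schur complement formula gives
$$\frac{\operatorname{Im}G_{kk}}{|G_{kk}|^2}=\eta+y'(\operatorname{Im}H)y,\qquad G-G^{(k)}=\frac{G_{\cdot k}G_{\cdot k}'}{G_{kk}}.$$
The last matrix has trace norm at most $1/\eta\le1$. Writing $Y_l$ for the entries of $Y$ in the deleted row or column, we therefore need only show
$$\eta+y'(\operatorname{Im}H)y\ge c(\eta+\operatorname{tr}\operatorname{Im}H),\qquad \Big|\sum_lY_lH_{ll}\Big|\le C\lambda(1+|\operatorname{diag}H|).\tag{14}$$

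Condition on the minor and fix $x$. By Hoeffding's inequality, the second bound fails with probability at most $Ce^{-c\lambda^2}$.

For the first, put $w=\operatorname{tr}\operatorname{Im}H$. We may assume $w>\eta$. Let $\mathcal J$ be the set of coordinates of $y$ whose errors are at most $K$ in absolute value. Since $0\le\operatorname{Im}H\le I/\eta$, Hoeffding's inequality gives $\sum_{l\in\mathcal J}\operatorname{Im}H_{ll}\ge w/2$, except with probability $e^{-c\eta w}$. Condition further on $\mathcal J$ and on the errors outside it. Then $(\operatorname{Im}H)^{1/2}y$ is a constant vector plus $BZ$, with $Z$ as in (11), $|B|^2\ge w/6$ and $|B|_s^2\le2/\eta$. Hence the first bound also fails with probability at most $Ce^{-c\lambda^2}$.

Apply these estimates to all points of $p^{-1}\mathbb Z$ within distance $2p$ of the spectrum of the minor. There are at most $Cp^3$ such points. Moving $x$ by at most $1/p$ changes $\operatorname{Im}H$ by at most a factor of 4 in the semidefinite order, and changes each $H_{ll}$ by at most $1/p$. Thus (14) extends to every $x$ within distance $p$ of that spectrum. For other $x$, we have $|H|_s\le1/p$ and (14) is immediate. A union bound over $k$ finishes the proof. □

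From now on, $f\lesssim g$ and $f=O(g)$ both mean $|f|\le C\Gamma^Cg$. By (13),
$$|G_{kk}|\lesssim\frac1{\eta+\rho_r},\qquad N_1^2\lesssim\frac{\rho_1}{\eta+\rho_2}\le\omega^2,\qquad N_2^2\lesssim\frac{\rho_2}{\eta+\rho_1}\le\min\Big(1,\frac{\rho_2}{\eta\omega^2}\Big).\tag{15}$$
Consequently,
$$\rho_1\rho_2\lesssim q,\qquad |g_2|\lesssim\sqrt q,\qquad |h|\lesssim\sqrt p\,\omega,\qquad |\tau_k|\lesssim\lambda\omega.\tag{16}$$
Moreover, $\int\rho_2=\pi q$, and (10) and (16) give
$$\int\frac{d\,\rho_2}{|z|^2}=2\pi d\sum_j\frac1{l_j^2+4\eta^2}\le2\pi(\rho_0\rho_2)\big|_{x=0}\lesssim q.$$
It follows that
$$\int\omega^2\rho_2\lesssim q,\qquad \int\rho_0\rho_2\lesssim\eta q,\qquad \int\rho_1\rho_2\lesssim q\sqrt p.\tag{17}$$
None of these bounds involves the size of $M$.

**PROPOSITION 4.5.** *Let $Q=-\pi^{-1}\int h\operatorname{Im}(g_1g_2)$. Then $\sum_jh_j^2\le Q+O(\eta q\sqrt p)$.*

*Proof.* Write $h=f_0+f_1$, where $f_0=\operatorname{Re}(d/z)$ and $f_1=-2\operatorname{Re}g_2$. Since $g_1=g_2-d/z$, we have $-\operatorname{Im}(g_1g_2)=h\rho_2+f_1\rho_0/2$. Therefore
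$$Q=\sum_j\langle h^2\rangle_j+\frac1{2\pi}\int(f_0f_1+f_1^2)\rho_0.$$
Now $f_0\rho_0=-\pi d^2P_\eta'/2$ and $f_0^2=d^2(|z|^{-2}+\operatorname{Re}z^{-2})/2$. Integration by parts and Poisson's formula give
$$\frac1{2\pi}\int f_0f_1\rho_0=\frac{d^2}2\sum_j\psi'(l_j),\qquad \langle f_0^2\rangle_j=\frac{d^2}{l_j^2+4\eta^2}-\frac{d^2}2\psi'(l_j).$$
The derivative terms cancel in $Q$. Also $\langle f_0\rangle_j^2\le d^2/(l_j^2+4\eta^2)$ and $\langle f_1\rangle_j^2\le\langle f_1^2\rangle_j$. Hence
$$Q-\sum_jh_j^2\ge2\sum_j\operatorname{Cov}_j(f_0,f_1),$$
where $\operatorname{Cov}_j$ denotes covariance under $\langle\cdot\rangle_j$.

By (10), the average of the product of $-d/z$ and $2g_2$ equals the product of their averages. Taking real parts gives
$$\operatorname{Cov}_j(f_0,f_1)=\operatorname{Cov}_j(\rho_0,2\rho_2)\ge-2\langle\rho_0\rangle_j\sup_x\rho_2.$$
Finally, $\sum_j\langle\rho_0\rangle_j\lesssim\eta q$ by (17), and $\sup_x\rho_2\lesssim\sqrt q$ by (16). □

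**PROPOSITION 4.6.** *Suppose that functions $\varphi_\alpha$ and numbers $\nu,s$ satisfy, for every $\alpha$,*
$$|\varphi_\alpha(y)|\le(|y|+6K)1\{|y|\le K\eta\},$$
$$\mathbb E\varphi_\alpha(\varepsilon_\alpha)=0,\qquad \mathbb E[\varepsilon_\alpha\varphi_\alpha(\varepsilon_\alpha)]=\nu,\qquad \mathbb E[(1+|\varepsilon_\alpha|)|\varphi_\alpha(\varepsilon_\alpha)|]\le s.$$
*Let $\Phi$ have entries $\varphi_\alpha(\varepsilon_\alpha)$, and put $\zeta_j=u_j'\Phi v_j$. Then*
$$\mathbb E\sum_j(\zeta_j-\nu h_j)^2\le Cs\eta q\sqrt p.\tag{18}$$

*Proof.* We may take $s\le C$. The hypotheses imply
$$|\nu|\le s,\qquad \mathbb E\Phi_\alpha^2\le Cs,\qquad \mathbb E[(1+\varepsilon_\alpha^2)|\Phi_\alpha|]\le Cs\eta.\tag{19}$$
We prove that
$$\Big|\mathbb E\sum_j\zeta_jh_j-\nu\,\mathbb EQ\Big|\le Cs\eta q\sqrt p,\tag{20}$$
$$\mathbb E\sum_j\zeta_j^2\le\nu\,\mathbb E\sum_j\zeta_jh_j+Cs\eta q\sqrt p.\tag{21}$$
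On expanding the square, these bounds and Proposition 4.5 give (18).

*Resampling one entry.* Let $\varepsilon^*$ be a copy of $\varepsilon_\alpha$ independent of $E$, and put $t=\varepsilon^*-\varepsilon_\alpha$. A superscript $*$ marks a quantity computed with $\varepsilon^*$ in place of $\varepsilon_\alpha$. Complex conjugation is denoted by a bar. For bounded functions $F_\alpha$ of $E$, independence gives
$$\mathbb E\sum_\alpha\Phi_\alpha F_\alpha=\mathbb E\,\mathcal T(F),\qquad \mathcal T(F)=\sum_\alpha(1+Y_\alpha)\,\mathbb E[\varphi_\alpha(\varepsilon^*)F_\alpha^*\mid E].\tag{22}$$
Only outcomes with $|\varepsilon_\alpha|\le K$ and $|\varepsilon^*|\le K\eta$ contribute. For them, $|t|\le K+|\varepsilon^*|\le2K\eta$. Given $E$, the variables $\varphi_\alpha(\varepsilon^*)$ and $t\varphi_\alpha(\varepsilon^*)$ have means $0$ and $\nu$.

Put $W=|G_{ab}|$ and $V=|G_{aa}G_{bb}|$. Then $W\le\eta^{-1}$ and $V\le\eta^{-2}$. By (15) and the identity for $|G_{\cdot b}|^2$,
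$$\sum_\alpha\big(W^2+V^2+|(G^2)_{ab}|^2\big)\lesssim\rho_2/\eta.\tag{23}$$

Let $G_{[\alpha]}$ be the principal submatrix on $\{a,b\}$, and let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. By the resolvent identity, $(G^*_{\cdot a},G^*_{\cdot b})$ equals $(G_{\cdot a},G_{\cdot b})$ multiplied on the right by
$$(I+tJG_{[\alpha]})^{-1}=I-tJG^*_{[\alpha]}.$$
The right side has spectral norm at most $1+2K$. Hence $|D^{-1}|\le C$, where
$$D=\det(I+tJG_{[\alpha]})=(1+tG_{ab})^2-t^2G_{aa}G_{bb}=1+O(|t|(W+\eta V)).$$
Explicitly,
$$G^*_{\cdot a}=c_1G_{\cdot a}+c_2G_{aa}G_{\cdot b},\qquad G^*_{\cdot b}=c_1G_{\cdot b}+c_2G_{bb}G_{\cdot a},\tag{24}$$
with
$$c_1=\frac{1+tG_{ab}}D=1-tG_{ab}+O(t^2(W^2+V)),\qquad c_2=-\frac tD=-t+O(t^2(W+\eta V)).$$
In particular, $|c_1|\le C$ and $|c_2|\le C|t|$.

*The linear term.* Define $S(x)=\sum_\alpha\Phi_\alpha\operatorname{Im}G_{ab}$. By (9) and the oddness of $h$,
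$$S=\frac\pi2\sum_j\zeta_j[P_\eta(x-l_j)-P_\eta(x+l_j)],\qquad \frac1\pi\int hS=\sum_j\zeta_jh_j.\tag{25}$$
From (24), $|G^*_{ab}|\lesssim W+|t|V$ and
$$G^*_{ab}=G_{ab}-t(G_{ab}^2+G_{aa}G_{bb})+O(t^2\eta(W^2+V^2)),$$
$$\operatorname{tr}(G^*-G)=-t\big[2c_1(G^2)_{ab}+c_2\{G_{bb}(G^2)_{aa}+G_{aa}(G^2)_{bb}\}\big].$$
Because $|(G^2)_{kk}|\le|G_{kk}|/\eta$, the last line gives $|h^*-h|\lesssim|t|(|(G^2)_{ab}|+V)$. Take $F_\alpha=h\operatorname{Im}G_{ab}$ in (22). Then (19) and (23) yield
$$\mathcal T(F)=-\nu h\operatorname{Im}(g_1g_2)-\nu h\sum_k\operatorname{Im}G_{kk}\operatorname{Re}\tau_k+O(s\eta(1+|h|)\rho_2).\tag{26}$$
By (16) and (17), the remainder has integral $O(s\eta q\sqrt p)$.

To treat the middle term, let $n$ be the diagonal of $I-UU'$. By (9), $\operatorname{Im}G_{aa}$ equals $n_a\eta/|z|^2$ plus a nonnegative term, and these terms sum to $\rho_2$. Since $|n|^2\le d$ and $|\mathbf 1-n|^2\le q$, (12) gives
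$$|Y'n|\lesssim\lambda\sqrt{p\min(d,q)}\le\lambda\sqrt{2dq}.$$
Also $|\sum_an_a\tau_a|\le|Y'n|N_2$. Thus (15) and (16) give
$$\Big|h\sum_k\operatorname{Im}G_{kk}\operatorname{Re}\tau_k\Big|\lesssim\lambda\sqrt p\,\omega^2\rho_2+\lambda\sqrt{pq}\Big(\frac{d\,\rho_2}{|z|^2}\Big)^{1/2}\Big(\frac\eta{|z|^2}\Big)^{1/2}.$$
By (17) and the Cauchy–Schwarz inequality, its integral is $O(\lambda q\sqrt p)$. Integrating (26) and taking expectations proves (20).

*The quadratic term.* Let $A=G\Phi^\sharp\bar G$, a Hermitian matrix. If $(\mu_k,w_k)$ are the eigenpairs of $X^\sharp$, then
$$\frac\eta\pi\int\operatorname{tr}(\Phi^\sharp A)=\sum_{k,l}\frac{4\eta^2\,(w_k'\Phi^\sharp w_l)^2}{(\mu_k-\mu_l)^2+4\eta^2}.$$
Keep only the diagonal terms with eigenvectors $(u_j',\pm v_j')'/\sqrt2$. This gives
$$\sum_j\zeta_j^2\le\frac\eta\pi\int\sum_\alpha\Phi_\alpha\operatorname{Re}A_{ab}.\tag{27}$$
By (9),
$$\sum_aA_{aa}=\sum_bA_{bb}=\sum_j\frac{2xl_j\zeta_j}{|l_j^2-z^2|^2}=\frac S\eta.\tag{28}$$

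Put $\mathcal B=(\rho_2/\eta)^{1/2}|\Phi^\sharp G|$. If $\Pi$ projects on the second block, then $\Phi^\sharp=\Pi\Phi^\sharp+\Phi^\sharp\Pi$ and $|G\Pi|^2=\rho_2/\eta$. Hence $A$ has trace norm at most $2\mathcal B$. Using also $|A|\le|\Phi^\sharp G|$ and (23), we obtain
$$\sum_k|A_{kk}|\le2\mathcal B,\qquad \sum_\alpha(W+V)|A_{ab}|\lesssim\mathcal B.\tag{29}$$
By (15), $|G_{bb}|N_1^2\lesssim1/\eta$. Therefore, for each $b$,
$$\sum_a(W+\eta V)|G_{aa}|\le(|G_{bb}|N_1^2/\eta)^{1/2}+\eta|G_{bb}|N_1^2\lesssim1.\tag{30}$$
The same holds with the blocks interchanged. Since $\int|\Phi^\sharp G|^2=2\pi|\Phi|^2/\eta$, (17) also gives
$$\eta\int\omega\mathcal B\lesssim\sqrt q\,|\Phi|.\tag{31}$$

Resampling changes $\Phi_\alpha$ by $t_1=\varphi_\alpha(\varepsilon^*)-\Phi_\alpha$, and $|t_1|\le C(1+|\varepsilon^*|)$. We have
$$A^*_{ab}=(G^*_{\cdot a})'\Phi^\sharp\overline{G^*_{\cdot b}}+t_1\big(G^*_{aa}\overline{G^*_{bb}}+|G^*_{ab}|^2\big).$$
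Insert (24), noting that $G^*_{aa}=G_{aa}/D$ and $G^*_{bb}=G_{bb}/D$. The result is
$$\begin{aligned}A^*_{ab}={}&A_{ab}-t\big[2(\operatorname{Re}G_{ab})A_{ab}+\bar G_{bb}A_{aa}+G_{aa}A_{bb}\big]+t_1G_{aa}\bar G_{bb}\\&+O\Big(t^2\big[(W^2+V)|A_{ab}|+(W+\eta V)(|G_{bb}A_{aa}|+|G_{aa}A_{bb}|)\big]\Big)\\&+O\big(|t_1|(1+|t|)\eta(W^2+V^2)\big).\end{aligned}$$
Now take $F_\alpha=\operatorname{Re}A_{ab}$ in (22). By (19), (23) and (28)–(30),
$$\mathcal T(F)=\frac{\nu hS}\eta-\nu\sum_kA_{kk}\operatorname{Re}\tau_k+\sum_\alpha(1+Y_\alpha)(\mathbb E\Phi_\alpha^2)\operatorname{Re}(G_{aa}\bar G_{bb})+O(s\eta(\mathcal B+\rho_2)).$$
The second term is $O(s\lambda\omega\mathcal B)$. For the third, closing the contour upward shows that $\int G_{aa}G_{bb}=0$. Consequently,
$$\int\operatorname{Re}(G_{aa}\bar G_{bb})=2\int\operatorname{Im}G_{aa}\operatorname{Im}G_{bb}\ge0,$$
so the integral of the third term is at most $Cs\int\rho_1\rho_2$. Combining these facts with (17), (25) and (31),
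$$\frac\eta\pi\int\mathcal T(F)=\nu\sum_j\zeta_jh_j+O\big(s\eta[\sqrt q\,|\Phi|+q\sqrt p+\eta q]\big).$$
Finally, $\mathbb E(\Gamma^C|\Phi|)\le C\sqrt{pq}$ and $\eta\le8\sqrt p$. Taking expectations and using (27) proves (21). □

The last proposition supplies the lower bounds. It exchanges the roles of signal and error.

**PROPOSITION 4.7.** *Let $B$ be a random $p\times q$ matrix with $\mathbb E|B|^2<\infty$ and singular values $l_j(B)$. Let $Z$ have independent $N(0,1)$ entries. For every estimator, the supremum of the regret over $M$ and over the two error distributions, those of $B$ and $Z$, is at least*
$$\frac1{4pq}\,\mathbb E\sum_j\big(l_j(B)-6\sqrt p\big)_+^2.\tag{32}$$
*The sum in (32) is at least $\sum_{a,b}(|B_{ab}|-6\sqrt p)_+^2$, and also at least $\sum_a(|B_{a\cdot}|-6\sqrt p)_+^2$.*

*Proof.* Take $B$ and $Z$ independent. Let $(M,E)$ be $(B,Z)$ or $(Z,B)$ according to an independent fair coin. Given the coin, $M$ and $E$ are independent. The supremum is therefore at least the average regret.

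In both cases $X=B+Z$ and $M=X/2\pm(B-Z)/2$. Averaging over the coin shows that any estimator has squared error at least $|B-Z|^2/4$. Since $X/2$ lies in the span of the $u_jv_j'$, the squared error of $\tilde M_S$ is in both cases
$$\tfrac14|B-Z|^2-\tfrac14\sum_j[u_j'(B-Z)v_j]^2.$$
With singular values in decreasing order, Weyl's inequality gives
$$u_j'(B-Z)v_j=l_j-2u_j'Zv_j\ge l_j(B)-3|Z|_s.$$
Jensen's inequality given $B$, together with the standard bound $\mathbb E|Z|_s\le\sqrt p+\sqrt q$, proves (32).

The sum in (32) is the squared distance from $B$ to the spectral norm ball of radius $6\sqrt p$. Every matrix in that ball has entries and row norms at most $6\sqrt p$. This proves the last assertion. □

**Proof of Theorem 4.1.** By (4), the regret equals $(pq)^{-1}\mathbb E|\hat\xi-\xi|^2$. Constants may now depend on $\theta$ as well.

*Splitting the errors.* Fix $\eta\in[\lambda,5\lambda]$ and put $\eta_n=2^n\eta$. Let $m\ge0$ be the least integer with $\eta_m\ge\sqrt p$. Then $\eta_m\le8\sqrt p$. Partition the line into
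$$I_0=\{|y|\le\eta\},\qquad I_n=\{\eta_{n-1}<|y|\le\eta_n\}\quad(1\le n\le m),\qquad I_{m+1}=\{|y|>\eta_m\}.$$
Suppressing the index $\alpha$, define $\mu=\mathbb E[\varepsilon\chi(\varepsilon)]$ and
$$\gamma(y)=\frac{(y-\mu)\chi(y)}{\mathbb E[(\varepsilon-\mu)^2\chi(\varepsilon)]}.$$
Then $|\gamma|\le4K$, $\mathbb E\gamma(\varepsilon)=0$ and $\mathbb E[\varepsilon\gamma(\varepsilon)]=1$. With $b_n=\mathbb E[\varepsilon1_{I_n}(\varepsilon)]$ and $s_n=\mathbb E[\varepsilon^21_{I_n}(\varepsilon)]$, set
$$\varphi^{(n)}(y)=y1_{I_n}(y)-b_n\chi(y)-(s_n-b_n\mu)\gamma(y).$$
Since $\sum b_n=0$ and $\sum s_n=1$,
$$y=\gamma(y)+\sum_{n=0}^{m+1}\varphi^{(n)}(y),\qquad \mathbb E\varphi^{(n)}(\varepsilon)=\mathbb E[\varepsilon\varphi^{(n)}(\varepsilon)]=0.$$
For $n\ge1$ we have $|b_n|\le s_n$. Hence $\mathbb E[(1+|\varepsilon|)|\varphi^{(n)}(\varepsilon)|]$ and $\mathbb E[\varphi^{(n)}(\varepsilon)^2]$ are both at most $Cs_n$. Furthermore,
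$$s_n\le\delta_\theta(2\sqrt p/\eta_n)^\theta\quad(1\le n\le m),\qquad s_{m+1}\le\delta_\theta.$$

Apply Proposition 4.6 to $\gamma$ at bandwidth $\eta$, with $\nu=1$. Apply it to $\varphi^{(n)}$, $0\le n\le m$, at bandwidth $\eta_n$, with $\nu=0$. For $\gamma$ and $\varphi^{(0)}$ take $s=C$. For the last piece, use $\sum_j(u_j'\Phi v_j)^2\le|\Phi|^2$. Minkowski's inequality gives
$$\Big[\frac1{pq}\mathbb E\sum_j(\xi_j-h_j(\eta))^2\Big]^{1/2}\le C\Big(\frac\lambda{\sqrt p}\Big)^{1/2}+C\delta_\theta^{1/2}\Big[1+\sum_{n=1}^m\Big(\frac{\eta_n}{\sqrt p}\Big)^{(1-\theta)/2}\Big].$$
The geometric sum is bounded because $\theta<1$. Also $\delta_\theta\ge\frac34(2\sqrt p)^{-\theta}$, so $\lambda/\sqrt p\le C\delta_\theta$. Thus
$$\mathbb E\sum_j(\xi_j-h_j(\eta))^2\le Cpq\,\delta_\theta.\tag{33}$$

*Estimated variance.* Obtain $E^\circ$ from $E$ by replacing entries larger than $\sqrt p$ in absolute value with zero. Then
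$$\mathbb E|E-E^\circ|^2\le pq\,\delta_\theta,\qquad \mathbb E(|E^\circ|-\sqrt{pq})_+^2\le\frac{\operatorname{Var}(|E^\circ|^2)}{pq}\le p\,\delta_\theta.$$
Let $\xi^\circ$ be the projection of $\xi$ on the ball of radius $\sqrt{pq}$. Since $|\xi|\le|E|$,
$$\mathbb E|\xi-\xi^\circ|^2\le Cpq\,\delta_\theta.\tag{34}$$

If $|\hat\sigma-1|>1/4$, then
$$|\hat\xi-\xi^\circ|\le(2\hat\sigma+1)\sqrt{pq}\le C|\hat\sigma-1|\sqrt{pq}.$$
Otherwise $\hat\eta$ takes one of at most three constant values in $[\lambda,5\lambda]$, and $\hat\sigma^2\xi^\circ$ lies in the ball that defines $\hat\xi$. Projection on that ball is a contraction, so
$$|\hat\xi-\xi^\circ|\le\hat\sigma^2\big|(h_j(\hat\eta))_j-\xi^\circ\big|+|\hat\sigma^2-1|\sqrt{pq}.$$
Applying (33) to each possible bandwidth, and then (34), proves (7). □

**Proof of Theorem 4.2.** Uniform square integrability provides a common $K$ and implies $\delta_{1/2}\to0$. Also $(\hat\sigma-\sigma)^2\le|\hat\sigma^2-\sigma^2|$. The first limit follows from (4) and (7).

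For the second, expanding the loss gives
$$L(\hat M_{SS})-\hat r=\frac{|E|^2}{pq}-\hat\sigma^2+\frac{2\hat\xi'(\hat\xi-\xi)}{pq}.$$
The first two terms tend to $\sigma^2$ and $-\sigma^2$ in $L_1$, by the weak law for uniformly integrable independent variables and by hypothesis. The last term has $L_1$ norm at most $4[\mathbb E\hat\sigma^2\,\Delta(\hat M_{SS})]^{1/2}$, which tends to zero. □

**Proof of Theorem 4.3.** Sufficiency in a) follows from Theorem 4.2. For the upper bound in b), apply Theorem 4.1 with $K=(2\kappa)^{1/\theta}$ and $\delta_\theta\le\kappa p^{-\theta/2}$.

For the lower bounds, let $B$ in Proposition 4.7 have i.i.d. entries with law $F\in\mathcal F$. This gives
$$\mathcal R(p,q,\mathcal F)\ge\frac14\sup_{F\in\mathcal F}\int(|y|-6\sqrt p)_+^2\,dF.\tag{35}$$
The integrand is at least $y^2/4$ when $|y|>12\sqrt p$, which proves necessity in a).

In b), let $F$ be symmetric, with total mass $(7\sqrt p)^{-2-\theta}$ at $\pm7\sqrt p$. Put the remaining mass at $\pm c$, with $c\le1$ chosen to make the variance 1. The absolute moment of order $2+\theta$ is at most 2. That of $N(0,1)$ is at most 3 when $\theta\le2$. Both laws therefore lie in $\mathcal F$, and (35) gives the lower bound in (8). □

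## 5 FURTHER RESULTS

This section replaces Assumption I by the error model of Beran (2008).

**R** The rows $e_1',\dots,e_p'$ of $E$ are i.i.d., with mean zero and covariance matrix $\sigma^2I_q$.

### 5.1 Total shrinkage with many columns

Define
$$\beta=q^{-1}\mathbb E\big[|e_1/\sigma|^2\min(1,|e_1/\sigma|^2/p)\big].$$

**THEOREM 5.1.** *Under Assumption R, there is a universal constant $C$ such that, for all $p\ge q$, all $M$ and every $\hat\sigma\ge0$,*
$$\frac1{pq}\mathbb E\big[|\hat M_{TS}-\tilde M_L|^2+|\tilde M_{TS}-\tilde M_L|^2\big]\le C\big[\sigma^2\beta+\mathbb E(\hat\sigma-\sigma)^2\big].\tag{36}$$
*The right side also bounds $\Delta(\hat M_{TS})$ and $|R(\hat M_{TS})-R(\tilde M_{TS})|$.*

If $q=o(p)$ and the variables $|e_1/\sigma|^2/q$ are uniformly integrable, then $\beta\to0$. Both conditions hold for a fixed row distribution. Beran's risk convergence for total shrinkage therefore follows, with no bound on $M$.

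*Proof.* The final assertion follows from (4) and (36). Take $\sigma=1$. Since $\mathbb E[|e_1|^21\{|e_1|^2>q/2\}]\ge q/2$, we have $\beta\ge q/(4p)$. When $p<2q$, (36) follows from
$$|\hat M_{TS}-\tilde M_L|\le|E|+\hat\sigma\sqrt{pq},\qquad \mathbb E|\tilde M_{TS}-\tilde M_L|^2\le pq\,R(\tilde M_{TS})\le pq.$$

Suppose that $p\ge2q$. Let $\Pi$ be a constant orthogonal projection of rank $q$ with $\Pi M=M$. Form $\check E$ by replacing all $q$ singular values of $(I-\Pi)E$ with $\sqrt p$, choosing the left singular vectors in the kernel of $\Pi$. Then
$$M'\check E=0,\qquad \check E'\check E=pI_q.$$

We first bound $D=|E-\check E|$. Obtain $E^\circ$ from $E$ by replacing each row with $|e_i|^2>p$ by zero. The vector of singular values is 1-Lipschitz in Frobenius norm, so
$$D\le2|\Pi E|+|E-E^\circ|+p^{-1/2}|(E^\circ)'E^\circ-pI_q|.$$
Here $\mathbb E|\Pi E|^2=q^2$ and $\mathbb E|E-E^\circ|^2\le pq\beta$. The matrix $\Sigma=\mathbb E[e_1e_1'1\{|e_1|^2>p\}]$ lies between $0$ and $I_q$, so $|\Sigma|^2\le\operatorname{tr}\Sigma$. Separating variance and bias gives
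$$p^{-1}\mathbb E|(E^\circ)'E^\circ-pI_q|^2\le\mathbb E[|e_1|^41\{|e_1|^2\le p\}]+p\operatorname{tr}\Sigma=pq\beta.$$
Hence $\mathbb ED^2\le Cpq\beta$.

Put $\check X=M+\check E$. Then $\check X'\check X=T\ge pI_q$ and $\check X'\check E=pI_q$. Let $\check P$ project on its column space, and let $P=UU'$. Both projections have rank $q$, and $|(I-P)\check X|\le D$. It follows that
$$|P-\check P|=\sqrt2\,|(I-P)\check P|\le D\sqrt{2/p}.$$

Let $f_c(l)=\min(l,pc^2/l)$, with $f_c(0)=0$, act on a matrix through its singular values. The matrix map $f_1$ is 1-Lipschitz in Frobenius norm. To see this, apply the odd extension of $f_1$ to $X^\sharp$, and recall that a 1-Lipschitz function of symmetric matrices is 1-Lipschitz in that norm. Moreover, $f_1(\check X)=p\check XT^{-1}=\check P\check E$. Therefore
$$|PE-f_1(\check X)|\le(1+\sqrt2)D,\qquad |f_1(X)-f_1(\check X)|\le D,\qquad |pXT^{-1}-f_1(\check X)|\le D.$$
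Also $|f_{\hat\sigma}(X)-f_1(X)|\le2\sqrt{pq}\,|\hat\sigma-1|$. Since
$$\tilde M_L=X-PE,\qquad \hat M_{TS}=X-f_{\hat\sigma}(X),\qquad \tilde M_{TS}=X-pXT^{-1},$$
these inequalities prove (36). □

For i.i.d. entries with $\mathbb E|\varepsilon|^{2+\theta}\le\kappa$ and $\theta\le2$, we have $\beta\le\kappa p^{-\theta/2}+q/p$. The lower bound in (8) uses only i.i.d. entries. Thus, for i.i.d. errors and $\kappa\ge3$, the minimax order $p^{-\theta/2}$ extends to $1\le\theta\le2$ whenever $q\le p^{1-\theta/2}$. For larger $q$, Theorem 4.1 gives only the upper bound $p^{-1/2+o(1)}$, and we leave the exact order open.

### 5.2 The limit imposed by dependence within rows

**THEOREM 5.2.** *For every $p\ge q$ there is a row distribution satisfying Assumption R with $\sigma=1$, whose coordinates are bounded by $7\sqrt{p/q}$, with the following property. Over all $M$, and over this error distribution and the standard normal one, every estimator has supremum regret at least $1/196$.*

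*Proof.* Let the rows of $B$ be independent. With probability $q/(49p)$, a row equals $7\sqrt{p/q}$ times a vector of independent fair signs. Otherwise it is zero. Each row has mean zero and identity covariance. The expected number of nonzero rows is $q/49$, and each has norm $7\sqrt p$. Proposition 4.7 gives the lower bound $(4pq)^{-1}(q/49)p=1/196$. □

When $q/p$ is bounded away from zero, these errors are uniformly bounded. Under Assumption R alone, the condition $q=o(p)$ therefore cannot be removed by adding moments or by changing the estimator. Under Assumption I it is unnecessary.
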